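\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\renewcommand{\thefact}{\Alph{fact}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\tA}{\widetilde{A}}
\DeclareMathOperator{\expit}{expit}

\title{Triple Robustness with a Missing Exposure:\\ A Short Proof via Pseudo-Exposures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an exposure is missing at random, a causal analysis must correct for missingness as well as confounding. Shi, Zhu and Dubin state that their estimators TR-AIPW and TR-WEE are consistent and asymptotically normal whenever two of three groups of working models are correct. We give a short proof. All their augmented equations are written in terms of one pseudo-exposure, so that a single factorization replaces the separate calculations for each equation and each pattern of misspecification. The case that uses Bayes' rule reduces to Gibbs' inequality. This proves the TR-AIPW theorem in full. After a misprint is corrected, it also proves the TR-WEE theorem in four of its five configurations. We show by example that the fifth is false, and that deleting one term from TR-WEE makes all five true.
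\end{abstract}

\section{Introduction}

An observational study with a partly unrecorded exposure needs two adjustments. Confounding can be handled with a propensity score (PS) model or an outcome regression (OR) model. If the exposure is missing at random (MAR), missingness can be handled with a missingness (MS) model or an imputation (Imp) model. Since any of the four may be wrong, one wants estimators that rely on few of them.

Williamson et al.~\cite{W} nest two augmented inverse probability weighting (AIPW) steps~\cite{RRZ}, and need one correct model for each adjustment. Zhang et al.~\cite{Z} give a triple robust (TR) estimator that needs any two of MS, PS and OR. Shi, Zhu and Dubin~\cite{SZD} study a nested estimator, TR-AIPW, and a variant based on weighted estimating equations, TR-WEE. Their main theorem asserts that both are consistent and asymptotically normal (CAN) if two of the three groups \{MS, Imp\}, \{PS\}, \{OR\} contain a correct model. When the first group fails, the imputation is rebuilt from PS and OR by Bayes' rule.

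The proof in~\cite{SZD} goes case by case, first for the PS coefficients, then by analogy for the OR coefficients, and then for the causal effect. It quotes complete-data double robustness. Its Bayes case also leaves a circularity: the imputation is consistent if the coefficients are, and the coefficients are consistent if the imputation is. The shortest earlier argument we know is Lemma~1 of Kennedy~\cite{K}, which writes the bias of the final average as a sum of two products. His limit theorem takes the nuisance fits from an independent sample and assumes that the influence function is consistently estimated. It therefore leaves the fitted coefficients, normality under misspecification, the Bayes case and TR-WEE to further arguments. Wang et al.~\cite{WSB} give a recent account of the nested construction.

We avoid the repetition by adjusting the exposure once, instead of adjusting each equation. TR-AIPW, including its PS and OR fits, is the ordinary complete-data procedure run on a pseudo-exposure. One line shows that this substitution preserves expectations, and the same line proves complete-data double robustness. In the Bayes case the coupled equations are the gradient of a weighted log-likelihood, which removes the circularity. The two textbook facts needed to pass from expectations to estimators are proved as well.

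The ingredients have earlier sources. The pseudo-exposure appears inside Kennedy's influence function, and Alonzo and Pepe~\cite{AP} use the same device for an unverified disease status. Our factorization is the usual double robustness identity~\cite{LD}, and applying it twice gives the product structure of Kennedy's remainder. The intercept argument for weighted regression is discussed in~\cite{KS,RSLR}. Likelihood-like weighted equations for missing covariates go back to Lipsitz et al.~\cite{LIZ}, and Evans et al.~\cite{EFT} fit interdependent nuisance models by observed-data likelihood. Our contribution is to reduce the whole theorem to these pieces, and to determine when its TR-WEE part holds.

That part cannot be proved as stated. Its defining equation contains a misprint, and the corrected estimator can still be inconsistent when Imp and PS are the only correct models. We prove every other configuration, and give a modification that covers this one too.

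Section~2 fixes the setting and proves the key identity. Section~3 defines the estimators and states the theorem, Section~4 gives the counterexample, and Section~5 concludes. The remaining proofs are in Sections S.1--S.4.

\section{Notation and Models}

\subsection{Causal Framework}

Let $X$ be a covariate vector containing an intercept, $A$ a binary exposure, and $Y=Y^A$ a binary outcome with potential values $Y^0,Y^1$. Let $R=1$ indicate that $A$ is missing. We observe $n$ independent copies of $(X,Y,R,(1-R)A)$, and write $\Pn$ for the sample mean and $A_a=I\{A=a\}$. With $\tau_a=E(Y^a)$, the target is
\[
\tau=\frac{\tau_1/(1-\tau_1)}{\tau_0/(1-\tau_0)} .
\]
Each estimator $\hat\tau$ substitutes a pair $(\hat\tau_0,\hat\tau_1)$ in this formula. The assumptions are those of~\cite{SZD}:
\begin{enumerate}
\item Ignorability: $(Y^0,Y^1)\perp A\mid X$.
\item Positivity: $0<P(A=1\mid X)<1$ and $0<P(R=1\mid X,Y)<1$.
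\item MAR: $R\perp A\mid (X,Y)$.
\end{enumerate}
An estimator is \emph{asymptotically linear} (AL) with limit $c$ if it equals $c+\Pn\xi+o_p(n^{-1/2})$, where $E\xi=0$ and $E|\xi|^2<\infty$.

\subsection{Models}

The working models are
\begin{align*}
\text{MS:}\quad &\pi=1-\expit\{(X^T,Y)\gamma\} &&\text{for } P(R=0\mid X,Y),\\
\text{Imp:}\quad &\lambda_1=1-\lambda_0=\expit\{(X^T,Y)\delta\} &&\text{for } P(A=1\mid X,Y),\\
\text{PS:}\quad &e_1=1-e_0=\expit(X^T\alpha) &&\text{for } P(A=1\mid X),\\
\text{OR:}\quad &m_a=\expit\{(X^T,a)\beta\} &&\text{for } E(Y\mid A=a,X)=E(Y^a\mid X).
\end{align*}
A model may omit regressors other than the intercept, in which case they are also omitted from its estimating equation. Shi et al.\ invoke the usual regularity conditions without listing them. We use the following.
\begin{itemize}
\item[(R1)] $E(XX^T)$ is nonsingular, and $0<P(Y=1\mid A,X)<1$.
\item[(R2)] Each coefficient vector is sought in a closed ball whose interior contains its population solution. Over these balls, $G=\sup |X|/(\pi e_0e_1)$ satisfies $EG^2<\infty$.
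\end{itemize}
Condition (R1) makes $\tau$ and the logistic fits well defined. Condition (R2) holds for all sufficiently large balls if, for example, the covariates are bounded or Gaussian. Existence and uniqueness of the population solutions, and nonsingularity of the Jacobians, will be proved.

\subsection{Identification}

Define the weight and the \emph{pseudo-exposure}
\[
W=\frac{1-R}{\pi},\qquad \tA_a=\lambda_a+W(A_a-\lambda_a).
\]
The pseudo-exposure is observable, because $W=0$ when $A$ is missing.

\begin{lemma}\label{key}
Fix $\pi$ and $e_a$, and let $\lambda_a(X,Y)$ and $m_a(X)$ be any bounded functions.
\begin{itemize}
\item[(a)] If $\pi$ or $\lambda_a$ is the true function, then $E(\tA_a\mid X,Y)=E(A_a\mid X,Y)$.
\item[(b)] If $e_a$ or $m_a$ is the true function, then $E\{m_a+A_a(Y-m_a)/e_a\}=\tau_a$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $A_aY=A_aY^a$,
\[
\tA_a-A_a=(W-1)(A_a-\lambda_a),\qquad
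m_a+\frac{A_a}{e_a}(Y-m_a)-Y^a=\Bigl(\frac{A_a}{e_a}-1\Bigr)(Y^a-m_a).
\]
The first two factors are independent given $(X,Y)$ by MAR, and the last two are independent given $X$ by ignorability. Each true function gives its own factor conditional mean zero.
\end{proof}

\section{TR Estimators}

The missingness adjustment in~\cite{SZD} replaces a complete-data quantity $h(A)=h(A,X,Y)$ by
\begin{equation}\label{lin}
Wh(A)+(1-W)\sum_a\lambda_ah(a)=\sum_a\tA_ah(a).
\end{equation}
This identity and $\tA_0+\tA_1=1$ convert their definitions into the ones below.

\subsection{Estimators for Model Parameters}

Let $\hat\gamma$ be the logistic maximum likelihood estimator. Put $\theta=(\alpha,\beta)$ and, suppressing $X$,
\[
p_\theta(a,y)=e_am_a^y(1-m_a)^{1-y},\qquad p_\theta(y)=\sum_ap_\theta(a,y),\qquad s_a=\partial_\theta\log p_\theta(a,Y).
\]
Thus $s_A$ stacks the complete-data logistic scores of PS and OR. Equations (10)--(11) of~\cite{SZD} define $\hat\theta$ by
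\begin{equation}\label{ee}
\Pn\sum_a\tA_as_a=0 .
\end{equation}
\emph{Direct imputation} takes $\lambda_a$ from the logistic fit $\hat\delta$ on the complete cases. \emph{Bayes imputation} takes $\lambda_a=p_\theta(a,Y)/p_\theta(Y)$, so that $\theta$ also enters \eqref{ee} through $\tA_a$. Shi et al.\ do not say which root to use in that case. We take the root that maximizes $\Pn\ell$, where
\begin{equation}\label{ell}
\ell(\theta)=\log p_\theta(Y)+W\log\lambda_A .
\end{equation}
Section~\ref{bayes} shows that \eqref{ee} is the score equation of $\Pn\ell$. It also covers the alternative of putting a preliminary estimate of $\theta$ into Bayes' rule.

\subsection{TR-AIPW Estimator}

With the fitted functions inserted, equation (12) of~\cite{SZD} becomes
\begin{equation}\label{aipw}
\hat\tau_a^{\rm AIPW}=\Pn\Bigl\{m_a+\frac{\tA_a}{e_a}(Y-m_a)\Bigr\}.
\end{equation}

\subsection{TR-WEE Estimator}

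This estimator refits the outcome in arm $a$ as $\mu=\expit(X^Tb)$, using the covariates of OR. Put $D_a=(1-W)(\mu-m_a)$. The two steps are to solve for $b$ and then to average:
\begin{equation}\label{wee}
\Pn\Bigl[\frac{X}{e_a}\bigl\{\tA_a(Y-\mu)+\lambda_aD_a\bigr\}\Bigr]=0,
\qquad \hat\tau_a^{\rm WEE}=\Pn(\mu-D_a).
\end{equation}
The expression in braces equals $WA_a(Y-\mu)+(1-W)\lambda_a(Y-m_a)$, and $\mu-D_a=m_a+W(\mu-m_a)$. So these are equations (14)--(15) of~\cite{SZD}, with one correction. The last sum in their (14) has the scalar summand $m_a+\lambda_a(Y-m_a)/e_a$, which we read as $X\lambda_a(Y-m_a)/e_a$. The factor $X$ restores the dimension. The term $m_a$ must be dropped, since otherwise the estimator can converge to $2\tau_a$ with all models correct (Section~\ref{calc}).

We write TR-WEE$_0$ for \eqref{wee} with $D_a$ deleted in both places. This amounts to using the refit $\mu$ in place of $m_a$ throughout. Its estimates of $\tau_a$ lie in $(0,1)$, and its second step contains no inverse weights.

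\subsection{TR Group Properties}

\begin{theorem}\label{main}
Let Assumptions 1--3 and (R1)--(R2) hold. Suppose that either
\begin{itemize}
\item[(I)] direct imputation is used, MS or Imp is correct, and PS or OR is correct; or
\item[(II)] Bayes imputation is used, and PS and OR are correct.
\end{itemize}
Then:
\begin{itemize}
\item[(a)] $\hat\alpha$ and $\hat\beta$ are AL, each with the true coefficient as its limit if its model is correct;
\item[(b)] TR-AIPW is CAN for $\tau$;
\item[(c)] TR-WEE$_0$ is CAN for $\tau$;
\item[(d)] TR-WEE is CAN for $\tau$, provided that MS or OR is correct.
\end{itemize}
\end{theorem}

The proof is in Sections S.1--S.3. Cases (I) and (II) are the five configurations claimed in Table~1 of~\cite{SZD}. As Table~\ref{tab} shows, the proviso in (d) excludes just one of them.

\begin{table}[ht]
\centering
\caption{Whether a pair of correct models guarantees that the estimator is CAN}\label{tab}
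\begin{tabular}{lccccc}
\hline
 & MS+PS & MS+OR & Imp+PS & Imp+OR & PS+OR (Bayes)\\
\hline
TR-AIPW & yes & yes & yes & yes & yes\\
TR-WEE & yes & yes & no & yes & yes\\
TR-WEE$_0$ & yes & yes & yes & yes & yes\\
\hline
\end{tabular}
\end{table}

\section{A Counterexample}

Let $X=(1,C)^T$ with $C\sim\text{Bernoulli}(1/2)$. Draw $A,Y^0,Y^1$ independently given $C$, and then draw $R$, with
\[
P(A=1\mid C)=\frac{1+2C}{4},\quad P(Y^a=1\mid C)=\frac{1+a+C}{4},\quad P(R=0\mid C,A,Y^0,Y^1)=\frac{1+2Y}{4}.
\]
Then $\tau_1=5/8$, $\tau_0=3/8$ and $\tau=25/9$. The PS model is saturated, hence correct. The odds ratio between $A$ and $Y$ is $3$ at both levels of $C$, so the additive Imp model is correct. As in the simulations of~\cite{SZD}, we misspecify the other models by omitting regressors: OR omits $C$, and MS has only an intercept.

\begin{proposition}\label{counter}
In this setting, TR-WEE with direct imputation satisfies
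\[
\hat\tau_1\xrightarrow{p}\frac{91}{144},\qquad
\hat\tau_0\xrightarrow{p}\frac{43}{112},\qquad
\hat\tau\xrightarrow{p}\frac{6279}{2279}\ne\frac{25}{9}.
\]
\end{proposition}

The calculation is in Section~\ref{calc}. The relative error in $\tau$ is below one percent, so a bias of this kind is easy to miss in a simulation.

\section{Discussion}

The pattern in Table~\ref{tab} comes from three products. The two in Lemma~\ref{key} give the conditions ``MS or Imp'' and ``PS or OR''. Bayes imputation meets the first condition when PS and OR are both correct. The third product is $D_a=(1-W)(\mu-m_a)$, which gives TR-WEE its extra condition ``MS or OR''.

This also locates the gap in~\cite{SZD}. There TR-WEE is identified with TR-AIPW, but with $\mu$ in the weighted term of \eqref{lin} and $m_a$ in the augmentation term. When MS is wrong, the cancellation needs the same function $h$ in both. TR-WEE$_0$ restores that agreement.

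As in~\cite{SZD}, the analyst chooses between the two imputations. Our results are asymptotic, and we make no claim about finite-sample behavior under extreme weights.

\section*{Supporting Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Asymptotic Properties of the Model Parameters}

\subsection{Two Standard Facts}

The first fact is the usual theory of two-step estimators~\cite{NM}, on which~\cite{SZD} also relies.

\begin{fact}\label{A}
Let $f(\eta)$ and $\psi(t,\eta)$ be functions of one observation, continuously differentiable in parameters that range over compact convex sets. Suppose that they have square-integrable envelopes and that their derivatives have integrable envelopes. Let $\hat\eta$ be AL with interior limit $\bar\eta$.
\begin{itemize}
\item[(i)] $\Pn f(\hat\eta)$ is AL with limit $Ef(\bar\eta)$.
\item[(ii)] Suppose that $E\psi(\cdot,\bar\eta)$ has a unique zero $\bar t$, that $\bar t$ is interior, and that $J=E\partial_t\psi(\bar t,\bar\eta)$ is nonsingular. Then $\Pn\psi(\cdot,\hat\eta)$ has a zero with probability tending to one, and any choice $\hat t$ of zero is AL with limit $\bar t$.
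\item[(iii)] If $\psi=\partial_t\ell$ for a continuous $\ell$ with an integrable envelope, then (ii) holds with the maximizers of $E\ell(\cdot,\bar\eta)$ and $\Pn\ell(\cdot,\hat\eta)$ in place of the zeros.
\end{itemize}
\end{fact}

\begin{proof}
By the uniform law of large numbers, the sample means of all these functions and derivatives converge uniformly. Hence, with probability tending to one, $t\mapsto t-J^{-1}\Pn\psi(t,\hat\eta)$ is a contraction of a small ball about $\bar t$ into itself, and a zero exists. Compactness and uniqueness force every zero in (ii), and every maximizer in (iii), to converge to $\bar t$. An interior maximizer is a zero. Now solve
\[
0=\Pn\psi(\bar t,\bar\eta)+\{J+o_p(1)\}(\hat t-\bar t)+\{E\partial_\eta\psi(\bar t,\bar\eta)+o_p(1)\}(\hat\eta-\bar\eta)
\]
for $\hat t-\bar t$. The same expansion of $\Pn f(\hat\eta)$ gives (i).
\end{proof}

All our summands are bounded by a multiple of $G$. Differentiating in a coefficient multiplies the bound by a multiple of $|X|\le G$. Thus (R2) supplies every envelope that we need.

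\begin{fact}\label{B}
Let $B$ be binary with $q=E(B\mid V)\in(0,1)$. Let the weight $v\ge0$ and the regressors $Z$, which include an intercept, be functions of $V$, with $E(vZZ^T)$ finite and positive definite. Then $t\mapsto E[vZ\{B-\expit(Z^Tt)\}]$ has exactly one zero and a negative definite derivative. If $q=\expit(Z^Tt^*)$ wherever $v>0$, that zero is $t^*$.
\end{fact}

\begin{proof}
The map is the gradient of $L(t)=E[v\{qZ^Tt-\log(1+\exp(Z^Tt))\}]$, whose Hessian $-E\{v\expit'(Z^Tt)ZZ^T\}$ is negative definite. A maximum exists because $L(t)\le-E\{v\min(q,1-q)|Z^Tt|\}$, which is minus a norm of $t$. The last claim follows by substitution.
\end{proof}

We apply Fact~\ref{B} with the following choices.
\[
\begin{array}{c|ccccc}
 &\gamma&\delta&\alpha&\beta&b\\ \hline
B&R&A&A&Y&Y\\
V&(X,Y)&(X,Y,R)&X&(X,A)&(X,A)\\
v&1&1-R&1&1&A_a/e_a
\end{array}
\]
Its hypotheses hold because $EG^2<\infty$, $E(XX^T)$ is nonsingular, and all eight values of $(A,Y,R)$ have positive probability given $X$. For $\delta$, MAR gives $q=P(A=1\mid X,Y)$. In particular, $\hat\gamma$ and $\hat\delta$ are AL, with true limits when their models are correct. From now on, fitted functions inside an expectation are evaluated at their limits.

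\subsection{Direct Imputation}

In case (I), Lemma~\ref{key}(a) gives $E\sum_a\tA_as_a=Es_A$ for every $\theta$. The right side consists of two ordinary logistic score equations. Facts~\ref{B} and~\ref{A}(ii) give Theorem~\ref{main}(a) in this case.

\subsection{Bayes Imputation}\label{bayes}

In case (II), let $\theta^*$ be the true value. Differentiating $p_\theta(Y)=\sum_ap_\theta(a,Y)$ gives Fisher's identity, $\partial_\theta\log p_\theta(Y)=\sum_a\lambda_as_a=:\bar s$. By \eqref{ell} and \eqref{lin},
\[
\partial_\theta\ell=\bar s+W(s_A-\bar s)=\sum_a\tA_as_a ,
\]
so \eqref{ee} is the score equation of $\Pn\ell$. Put $w=E(W\mid X,Y)$, which is positive whether or not MS is correct. By MAR,
\[
E\ell=E\log p_\theta(Y)+E(w\log\lambda_A).
\]
Apply Gibbs' inequality to the first term given $X$, and to the second given $(X,Y)$. Each is maximized at $\theta^*$. Equality in both forces $p_\theta(a,y)=p_{\theta^*}(a,y)$ almost surely, and hence $\theta=\theta^*$.

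By the information identity for the same two conditional laws, the Hessian at $\theta^*$ is
\[
-E\{\bar s\,\bar s^T+w(s_A-\bar s)(s_A-\bar s)^T\}.
\]
A null vector $u$ satisfies $u^T\bar s=u^T(s_A-\bar s)=0$, so $u^Ts_A=0$ almost surely. The complete-data information $E(s_As_A^T)=-\partial_\theta Es_A$ is positive definite by Fact~\ref{B}, so $u=0$. Fact~\ref{A}(iii) now shows that $\hat\theta$ is AL with limit $\theta^*$. This completes Theorem~\ref{main}(a). By Bayes' rule, the limiting $\lambda_a$ is the true function.

One could instead put a preliminary AL estimator of $\theta^*$ into Bayes' rule. The observed-data maximum likelihood estimator is one, by the argument above with $\pi\equiv1$. It then plays the role of $\hat\delta$ for a correct Imp model, and the proof for case (I) applies unchanged.

\section{Proof of the TR Properties}

By Section~S.1, in both cases all fitted coefficients are AL and their limits satisfy both parts of Lemma~\ref{key}. We show that each $\hat\tau_a$ in Theorem~\ref{main}(b)--(d) is AL with limit $\tau_a$.

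\subsection{TR-AIPW}

By Fact~\ref{A}(i) and the two parts of Lemma~\ref{key}, the estimator \eqref{aipw} is AL with limit
\[
E\{m_a+\tA_a(Y-m_a)/e_a\}=E\{m_a+A_a(Y-m_a)/e_a\}=\tau_a .
\]

\subsection{TR-WEE$_0$ and TR-WEE}

First delete $D_a$. By Lemma~\ref{key}(a), the population equation for $b$ is $E\{XA_a(Y-\mu)/e_a\}=0$. Fact~\ref{B} gives a nonsingular derivative and a unique solution $b^\circ$. The corresponding $\mu^\circ$ is the true regression if OR is correct. The intercept coordinate of the equation, followed by Lemma~\ref{key}(b), gives
\[
E\mu^\circ=E\{\mu^\circ+A_a(Y-\mu^\circ)/e_a\}=\tau_a .
\]
Fact~\ref{A}(ii) and (i) now settle TR-WEE$_0$.

Next restore $D_a$, and suppose that MS or OR is correct. At $b^\circ$,
\[
E(D_a\mid X,Y)=\{1-E(W\mid X,Y)\}(\mu^\circ-m_a)=0 .
\]
So $b^\circ$ still solves the population equation, and $E(\mu^\circ-D_a)=\tau_a$. The derivative of that equation is $-E\{WA_a\,\mu(1-\mu)XX^T/e_a\}$. It is negative definite for every $b$, so the solution is still unique. Fact~\ref{A} settles TR-WEE.

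The IPW-WEE estimator of~\cite{SZD} is obtained by setting $\lambda_a=0$ throughout and $m_a=0$ in $D_a$. The same proof therefore covers it when MS and one of PS and OR are correct.

\section{Asymptotic Distribution of $\hat\tau$}

We have shown that $\hat\tau_a=\tau_a+\Pn\xi_a+o_p(n^{-1/2})$ for $a=0,1$, with $\xi_a$ centered and square-integrable. By (R1), $0<\tau_a<1$. The central limit theorem and the delta method give
\[
\sqrt n(\hat\tau-\tau)\xrightarrow{d}
N\Bigl(0,\ \tau^2\operatorname{Var}\Bigl\{\frac{\xi_1}{\tau_1(1-\tau_1)}-\frac{\xi_0}{\tau_0(1-\tau_0)}\Bigr\}\Bigr).
\]
This completes the proof of Theorem~\ref{main}. \qed

\section{Limits in the Counterexample}\label{calc}

Suppose that MS has only an intercept and that OR contains no covariates. Then $\Pn W=1$, and $\mu$ and the fitted $\hat m_a$ are constants. Hence $\Pn D_a=0$ and $\hat\tau_a^{\rm WEE}=\mu$. The expression in braces in \eqref{wee} also equals $\tA_a(Y-m_a)-WA_a(\mu-m_a)$, so
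\begin{equation}\label{closed}
\hat\tau_a^{\rm WEE}=\hat m_a+\frac{\hat\tau_a^{\rm AIPW}-\hat m_a}{\Pn(WA_a/e_a)} .
\end{equation}
A root $b$ exists exactly when the right side lies in $(0,1)$.

The setting of Section~4 falls under case (I). Therefore $\hat\tau_a^{\rm AIPW}\xrightarrow{p}\tau_a$, and by Section~S.1.2, $\hat m_a\xrightarrow{p}E(Y\mid A=a)$. Since $E(C\mid A=a)=(1+2a)/4$, this last limit is $11/16$ for $a=1$ and $5/16$ for $a=0$. Also $EY=1/2$, so the limiting $\pi$ is $1/2$. The denominator in \eqref{closed} thus tends to
\[
E\Bigl\{\frac{1+2Y}{2}\,\frac{A_a}{e_a}\Bigr\}=\frac12+\tau_a .
\]
Consequently
\[
\hat\tau_1^{\rm WEE}\xrightarrow{p}\frac{11}{16}-\frac{1/16}{9/8}=\frac{91}{144},\qquad
\hat\tau_0^{\rm WEE}\xrightarrow{p}\frac{5}{16}+\frac{1/16}{7/8}=\frac{43}{112}.
\]
The limiting odds ratio is $(91/53)/(43/69)=6279/2279$, which proves Proposition~\ref{counter}. \qed

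Finally, keep equation (14) of~\cite{SZD} as printed. The numerator in \eqref{closed} is then $\hat\tau_a^{\rm AIPW}$. Take $X=1$, $\tau_a<1/2$, and $R$ independent of everything else. All four models are correct, $\hat m_a\xrightarrow{p}\tau_a$, and the denominator tends to $1$. The printed estimator therefore tends to $2\tau_a$.

\end{document}
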